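\documentclass{article}
\usepackage[a4paper, margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,enumitem,hyperref}

\theoremstyle{plain}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{\textbf{Remark}}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\FF}{\mathcal{F}}
\newcommand{\Err}{\mathcal{E}}
\newcommand{\Nbar}{\overline{N}}
\newcommand{\Pbar}{\overline{\Psi}}

\title{Parameter-Free $O(1/k)$ Bound for Non-Linear\\ Two-Time-Scale Stochastic Approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For two-time-scale stochastic approximation (SA) with contractive Lipschitz maps, Chandak proved a mean square error of $O(1/k)$ when the ratio of the stepsizes is tuned to the problem, and of $O(1/k^a)$, $a<1$, when it is not. We obtain $O(1/k)$ with no tuning. The iteration is unchanged, and both stepsizes are computed from the distance that the iterates have recently moved. The rule uses no contraction factor, Lipschitz constant, noise level or horizon. The bound holds for the supremum over all future iterates, and it extends to higher moments, arbitrary norms and Markov noise. Its constant and its burn-in time are polynomial in the problem parameters. We also prove that this feedback is necessary. No deterministic stepsize sequences give $O(1/k)$ on all problems, and those with a polynomial guarantee lose a power of $k$. This remains true when only the slow iterate is of interest and both contraction factors are known to be zero.
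\end{abstract}

\section{Introduction}
Many algorithms in optimization and reinforcement learning update one vector while a second vector tracks a quantity that depends on it. Gradient descent-ascent and gradient temporal difference learning are examples. Their common form is two-time-scale stochastic approximation (SA):
\begin{equation}\label{iter}
\begin{aligned}
x_{k+1}&=x_k+\alpha_k\big(f(x_k,y_k)-x_k+\xi^x_{k+1}\big),\\
y_{k+1}&=y_k+\beta_k\big(g(x_k,y_k)-y_k+\xi^y_{k+1}\big),\qquad k\geq1.
\end{aligned}
\end{equation}
The fast iterate is $x_k\in\RR^{d_1}$, the slow iterate is $y_k\in\RR^{d_2}$, and $\xi_{k+1}=(\xi^x_{k+1},\xi^y_{k+1})$ is noise. In the standard contractive model, $f$ and $g$ are $L$-Lipschitz, $f(\cdot,y)$ is a $\lambda$-contraction with fixed point $x^*(y)$, and $g(x^*(\cdot),\cdot)$ is a $\mu$-contraction with fixed point $y^*$. No differentiability is assumed.

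Chandak \cite{Chandak} proved two mean square bounds in this model. The first is $O(1/k)$, for $\alpha_k=\alpha/(k+K)$ and $\beta_k=\beta/(k+K)$. It requires $\beta\geq 2/(1-\mu)$ and a ratio $\beta/\alpha$ below a threshold that depends on $\lambda,\mu$ and $L$. The second takes $\alpha_k$ of order $1/k^a$ with $a\in(1/2,1)$. It removes the condition on the ratio, keeps the condition on $\beta$, and gives $O(1/k^a)$. This slower rate is sharp for those stepsizes \cite{SA}. Since $\lambda,\mu$ and $L$ are rarely known, we ask whether the rate $1/k$ can be reached without them.

\subsection{Main Contributions}
The answer depends on whether the stepsizes may react to the iterates.
\begin{enumerate}
\item \textbf{Adaptive stepsizes attain $O(1/k)$.} We give an explicit rule that contains no problem parameter. Under the assumptions that \cite{Chandak} makes on the maps and the noise, it gives
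\[
\EE\Big[\sup_{i\geq k}\big(\|x_i-x^*(y^*)\|^2+\|y_i-y^*\|^2\big)\Big]=O(1/k)
\]
(Theorem \ref{thm:upper}). This removes all tuning conditions from the first bound of \cite{Chandak}, raises the exponent of the second to one, and puts a supremum over time inside the expectation. The same rule handles $p$-th moments, Markov noise, and contractions in norms that the user does not know.

\item \textbf{Deterministic stepsizes do not.} Every deterministic schedule that gives $O(1/k)$ on one fixed scalar problem converges at an arbitrarily slow polynomial rate on a family of linear problems (Theorem \ref{thm:lower}). If the constant and the burn-in time must be polynomial in $L$, its exponent is strictly below one. So the loss of a power of $k$ in the second bound of \cite{Chandak} is shared by all such schedules, however irregular.
\end{enumerate}

The rule rests on a dichotomy. If the iterates move much farther than $1/\sqrt n$ between times $n$ and $2n$, the rule enlarges both stepsizes and separates them until the iteration contracts. If they move little, then the drift is small, and they are already near the solution. The stepsizes grow sublinearly in the distance moved, so the extra noise that they let in cannot sustain itself.

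\subsection{Outline and Notation}
Section \ref{sec:form} states the assumptions and Section \ref{sec:main} the two theorems. Section \ref{sec:outline} reduces the theorems to a sequence of lemmas, and Section \ref{sec:conc} lists open questions. Complete proofs are in the appendices.

We write $|\cdot|$ for the Euclidean norm. The spaces $\RR^{d_1}$ and $\RR^{d_2}$ also carry arbitrary norms, both written $\|\cdot\|$, and $\|w\|=\|x\|+\|y\|$ for $w=(x,y)$. After scaling both norms by a common factor, we have $|w|\leq\|w\|\leq\nu|w|$ for some $\nu\geq1$. For a real random variable $X$, let $[X]_p=(\EE|X|^p)^{1/p}$. The letter $c$ denotes an absolute constant that may change between occurrences.

\subsection{Related Works}
\textbf{Prescribed stepsizes:}\quad Doan \cite{Doan} proved the rate $O(1/k^{2/3})$, which \cite{CHB} extended to arbitrary norms and Markov noise. The rate $O(1/k)$ was obtained under smoothness of $x^*(\cdot)$ in \cite{ShenChen}, under local linearity in \cite{Han}, and with neither in \cite{Chandak}, the closest work to ours. All three place problem-dependent conditions on the stepsizes. Sarkar and Aggarwal \cite{SA} determine the sharp rate for polynomial stepsizes in a normal form. They recover $O(1/k)$ there with a correction that observes the non-linear remainder. Singh, Borkar and Moulines \cite{SBM} obtain an almost sure error $O(k^{-1/2}\log k)$ for projected iterations with logarithmically separated stepsizes.

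\textbf{Adaptive stepsizes:}\quad Data-driven stepsizes for SA go back to Kesten \cite{Kesten}. Gupta, Srikant and Ying \cite{GSY} use a displacement diagnostic to decide when to lower the stepsizes of linear two-time-scale SA. TiAda \cite{TiAda} adapts the stepsize ratio for smooth nonconvex minimax problems, and \cite{TFBO} gives tuning-free bilevel methods. These works do not give a $1/k$ bound in the contractive model. Two ingredients of our rule have precedents. The largest distance from an anchor point sets the stepsize in DoG \cite{DoG}. Raising a gain until the system becomes stable is the principle of high-gain adaptive control \cite{WB}.

\textbf{Tools:}\quad We use the averaged noise and auxiliary iterates of \cite{Bravo,Chandak}, which were applied to arbitrary norm contractions in \cite{Chandak26}. Markov noise is treated by the usual Poisson equation method \cite{BMP}.

\section{Problem Formulation}\label{sec:form}
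For $w=(x,y)$, let $F(w)=f(x,y)-x$, $G(w)=g(x,y)-y$ and $R=(F,G)$. With $\Gamma_k=\operatorname{diag}(\alpha_kI,\beta_kI)$, iteration \eqref{iter} reads
\[
w_{k+1}=w_k+\Gamma_k\big(R(w_k)+\xi_{k+1}\big).
\]
We need contraction only towards the fixed points, and only after relaxing the maps by some factor $\zeta\in(0,1]$.

\begin{assumption}\label{a:f}
There are $\lambda'\in(0,1]$ and a map $x^*(\cdot)$ such that, for all $x$ and $y$,
\[\|x+\zeta F(x,y)-x^*(y)\|\leq(1-\lambda'\zeta)\|x-x^*(y)\|.\]
\end{assumption}

\begin{assumption}\label{a:g}
There are $\mu'\in(0,1]$ and a point $y^*$ such that, for all $y$,
\[\|y+\zeta G(x^*(y),y)-y^*\|\leq(1-\mu'\zeta)\|y-y^*\|.\]
\end{assumption}

By convexity of the norms, both inequalities remain true when $\zeta$ is replaced by any number in $[0,\zeta]$. We write $w^*=(x^*(y^*),y^*)$.

\begin{assumption}\label{a:lip}
There is $L\geq2/\zeta$ such that $\|R(w)-R(w')\|\leq L\|w-w'\|$ for all $w,w'$.
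\end{assumption}

The condition $L\geq2/\zeta$ can always be met by enlarging $L$. The noise may grow with the iterates and may have a Markov component.

\begin{assumption}\label{a:noise}
Let $p\geq2$, let $\sigma,\rho\geq1$, and put $S(w)=\sigma+\rho\|w-w^*\|$. There is a filtration $(\FF_k)$ such that $w_1$ is $\FF_1$-measurable with a finite $p$-th moment, and $\xi_{k+1}=M_{k+1}+H(w_k,Z_k)$, where:
\begin{enumerate}[label=(\alph*)]
\item $(M_k)$ is adapted, $\EE[M_{k+1}\mid\FF_k]=0$ and $\EE[|M_{k+1}|^p\mid\FF_k]\leq S(w_k)^p$.
\item $(Z_k)$ is an $(\FF_k)$-Markov chain with kernel $P$, and $H(w,\cdot)=V(w,\cdot)-PV(w,\cdot)$ for a measurable $V$ that satisfies $|V(w,z)|\leq S(w)$ and $|V(w,z)-V(w',z)|\leq\rho\|w-w'\|$.
\end{enumerate}
\end{assumption}

\begin{remark}\label{rem:source}
Assumptions 1--4 of \cite{Chandak} imply ours. Take Euclidean norms, $\zeta=1$, $\lambda'=1-\lambda$, $\mu'=1-\mu$, $p=2$ and $H=0$, and take $L,\sigma,\rho$ large enough. Part (b) above also holds, for large enough $\sigma$ and $\rho$, whenever the chain is finite and irreducible with stationary law $\pi$, each $H(\cdot,z)$ is Lipschitz, and $\sum_z\pi(z)H(w,z)=0$. In that case take $V(w,\cdot)=(I-P+\mathbf 1\pi)^{-1}H(w,\cdot)$.
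\end{remark}

Our bounds are expressed through the condition numbers
\[
L_0=L/\lambda',\qquad L_1=L/\mu',\qquad \kappa=L_0^2L_1 .
\]
Each of them is at least $L$, and $L\geq2$.

\subsection{Applications}
\subsubsection{Strongly Monotone Problems}
Suppose that $R$ is Lipschitz, and that $-F(\cdot,y)$ and $-G(x^*(\cdot),\cdot)$ are strongly monotone, the former uniformly in $y$. Expanding the squared Euclidean norm verifies Assumptions \ref{a:f} and \ref{a:g} for small $\zeta$. This covers gradient descent-ascent for smooth strongly convex-strongly concave functions. The value of $\zeta$ is used only in the analysis.

\subsubsection{Linear Two-Time-Scale SA}
Let $F=b_1-A_{11}x-A_{12}y$ and $G=b_2-A_{21}x-A_{22}y$, where $-A_{11}$ and $-(A_{22}-A_{21}A_{11}^{-1}A_{12})$ are Hurwitz. The previous argument applies in the inner products given by the two Lyapunov equations. By Remark \ref{rem:source}, the coefficients may be sampled along a finite irreducible Markov chain, as in gradient temporal difference learning.

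\section{Main Results}\label{sec:main}
\subsection{Adaptive Stepsizes}
Divide time into epochs $\{n,\dots,2n-1\}$, where $n=1,2,4,\dots$. Fix any $q\in(0,1/3]$. The choice $q=1/3$, for example, works for every problem.

\begin{assumption}\label{a:step}
For $k$ in the epoch that starts at $n$,
\[
\alpha_k=\frac{b_k^2}{n},\qquad\beta_k=\frac{b_k}{n},
\]
where
\[
b_k=\min\Big\{n^{1/6},\ \max\big\{1,\sqrt n\,\Delta_k\big\}^{q}\Big\},\qquad \Delta_k=\max_{n\leq i\leq k}|w_i-w_n|.
\]
\end{assumption}

We call $b_k$ the gain. It sets both the size of the slow step and the ratio $\alpha_k/\beta_k$. It is $\FF_k$-measurable, equals one at the start of each epoch, and is non-decreasing within the epoch. Moreover,
\begin{equation}\label{steprange}
1/n\leq\beta_k\leq\alpha_k\leq n^{-2/3}.
\end{equation}
The rule stores one extra vector and one scalar, and it draws no extra samples.

We measure the error by $\Err(w)=\|w-w^*\|+\|x-x^*(y)\|$. Define
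\[
C_\star=\nu\kappa(6\kappa)^{1/q}+(\nu\kappa p\sigma)^{1/(1-2q)},\qquad
\Pi=\nu\kappa p\sigma\rho+\log\big(1+\big[\|w_1-w^*\|\big]_p\big).
\]

\begin{theorem}\label{thm:upper}
Let Assumptions \ref{a:f}--\ref{a:step} hold. There are an absolute constant $c$ and a constant $c_q$ depending only on $q$ such that
\[
\Big[\sup_{i\geq k}\Err(w_i)\Big]_p\leq\frac{c\,C_\star}{\sqrt k}\qquad\text{for all }k\geq \Pi^{c_q}.
\]
Moreover, there is a finite problem-dependent $C$ such that $\EE\big[\sup_{i\geq k}\Err(w_i)^2\big]\leq C/k$ for all $k\geq1$.
\end{theorem}

The order $1/k$ is optimal, since estimating a Gaussian mean is a special case. The mean square bound needs only second moments of the noise.

\begin{remark}
For $q=1/3$ we have $C_\star=216\nu\kappa^4+(\nu\kappa p\sigma)^3$. A smaller $q$ brings the exponent of $\sigma$ arbitrarily close to one and raises the exponent of $\kappa$. The initial error does not appear in $C_\star$, and it enters the burn-in time only through its logarithm. On the other hand, $C_\star^2$ has higher degree in $1/\lambda'$, $1/\mu'$ and $\sigma$ than the tuned constant of \cite{Chandak}, and we do not claim that it is optimal. The constant $C$, which also covers the burn-in period, need not be polynomial.
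\end{remark}

\begin{remark}
The rule does not depend on $p$. If $w_1$ is deterministic and $|M_{k+1}|\leq S(w_k)$ almost surely, we may take $p=\max\{2,\log(1/\varepsilon)\}$. For each $k\geq\Pi^{c_q}$, Markov's inequality then gives $\sup_{i\geq k}\Err(w_i)\leq cC_\star/\sqrt k$ with probability at least $1-\varepsilon$. Both $C_\star$ and $\Pi$ are polynomial in $\log(1/\varepsilon)$.
\end{remark}

\subsection{Deterministic Stepsizes}
Let $d_1=d_2=1$, and let $x_1$, $y_1$ and all noise coordinates be independent standard Gaussians. Consider the problems
\[
(\mathrm P_0):\quad f=0,\ \ g=|x|,\qquad\qquad (\mathrm P_\ell):\quad f=y,\ \ g=\ell(x-y)\quad(\ell\geq1).
\]
Write $\EE_0$ and $\EE_\ell$ for the corresponding expectations. All these problems satisfy the assumptions of \cite{Chandak} with $\lambda=\mu=0$ and $w^*=0$. In $(\mathrm P_\ell)$ we may take $L=\ell+2$. Problem $(\mathrm P_0)$ is, up to its initial condition, the Lipschitz example used for polynomial stepsizes in \cite{SA}.

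\begin{theorem}\label{thm:lower}
Let $\alpha_k,\beta_k\in[0,1]$ be any deterministic sequences, and let $C_K=\max_{k\leq K}k\,\EE_0[y_k^2]$. For all $K\geq1$ and $\ell\geq1$,
\begin{equation}\label{lower}
\EE_\ell[y_K^2]\geq\frac{(eK)^{-48C_K\ell^{-1/3}}}{56\,C_K\,\ell^4}.
\end{equation}
This has two consequences.
\begin{enumerate}[label=(\alph*)]
\item If $\EE_0[y_k^2]=O(1/k)$, then for every $\varepsilon>0$ there is an $\ell$ with $\inf_k k^{\varepsilon}\,\EE_\ell[y_k^2]>0$.
\item Let $a\in(0,1]$, $D\geq1$ and $\gamma\geq0$. Suppose that $\EE_0[y_k^2]\leq Dk^{-a}$ for all $k$, and that $\EE_\ell[y_k^2]\leq D\ell^\gamma k^{-a}$ for all $\ell\geq1$ and $k\geq D\ell^\gamma$. Then $a\leq1-1/(3\gamma+14)$.
\end{enumerate}
\end{theorem}

By Theorem \ref{thm:upper}, the adaptive rule satisfies both bounds in (b) with $a=1$, for suitable $D$ and $\gamma$. Among guarantees that are polynomial in $L$, feedback therefore gains a power of $k$. In particular, no deterministic schedule attains even $(\log k)^{O(1)}/k$ with a polynomial constant and burn-in time. Like the bounds of \cite{Chandak}, these statements concern the current iterate at every time. They do not cover guarantees at a single horizon fixed in advance.

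\section{Proof Outline}\label{sec:outline}
The lemmas of this section are proved in Appendix \ref{app:lemmas}. The theorems are deduced from them in Appendix \ref{app:thms}.

\subsection{Adaptive Stepsizes}
Assumptions \ref{a:f}--\ref{a:step} are in force throughout this subsection. Let $r_x(w)=\|x-x^*(y)\|$ and $r_y(w)=\|y-y^*\|$. Our Lyapunov function is
\[
\Psi(w)=3L_0\max\{r_y(w),\,2L_1r_x(w)\},\qquad \Psi_k=\Psi(w_k).
\]
It does not involve the stepsizes, so a change of gain does not affect it.

\begin{lemma}\label{l:geom}
\begin{enumerate}[label=(\alph*)]
\item $R(w^*)=0$, the map $x^*(\cdot)$ is $L_0$-Lipschitz, and $\|G(x^*(y),y)\|\leq L\|y-y^*\|$.
\item $\Psi$ is $6\kappa$-Lipschitz for $\|\cdot\|$, and $\Err(w)\leq\Psi(w)\leq(6\kappa/L)\|R(w)\|$.
\end{enumerate}
\end{lemma}

A \emph{window} of epoch $n$ is an integer interval $[s,t]$ with $n\leq s<t\leq2n$. For a given window, put
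\[
N_k=\sum_{i=s}^{k-1}\Gamma_i\xi_{i+1},\qquad \Nbar=\max_{s\leq k\leq t}\|N_k\|,\qquad\Pbar=\max_{s\leq k\leq t}\Psi_k .
\]
The next two lemmas hold on every sample path. The first says that a large gain makes the iteration contract.

\begin{lemma}\label{l:high}
Let $\tau\in[s,t]$ and $b\geq6\kappa$. Suppose that $b_k\geq b$ and $\alpha_k\leq\zeta$ for $\tau\leq k<t$. Then
\[
\Psi_k\leq\exp\Big(-\frac{\mu'b(k-\tau)}{2n}\Big)\Psi_\tau+108\kappa\Nbar\qquad\text{for }\tau\leq k\leq t.
\]
\end{lemma}

The second is the main step. It makes no assumption on the gain.

\begin{lemma}\label{l:path}
Let $m$ be a power of two, let $n\geq(6\kappa m)^6$, and put $\delta=\nu(6\kappa m)^{1/q}/\sqrt n$. On every window with $t-s=n/m$,
\[
\Pbar\leq2\Psi_s+200\kappa m(\delta+\Nbar),\qquad
\Psi_t\leq\tfrac1{16}\Psi_s+200\kappa m(\delta+\Nbar).
\]
\end{lemma}

\textbf{Why the threshold need not be known:}\quad The level $6\kappa m$ appears only in the proof. If the gain reaches it in the first half of the window, Lemma \ref{l:high} applies to the second half. Otherwise the iterates stay within $2\delta$ of $w_s$ throughout the first half. Summing the iteration then shows that $R(w_s)$ is small, and by Lemma \ref{l:geom}(b) so is $\Psi_s$.

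Next we bound the noise in terms of the gain that was actually used.

\begin{lemma}\label{l:noise}
If $n^{1/6}\geq\rho(L+3\nu)$, then on every window
\[
[\Nbar]_p\leq5\nu p\Big(\sigma n^{-1/2}[b_{t-1}^2]_p+\rho n^{-1/6}[\Pbar]_p\Big).
\]
\end{lemma}

Let $\Lambda=10^5\nu\kappa p\sigma\rho$. For $n$ a power of two, define the normalized errors
\[
v_n=\sqrt n\,[\Psi_n]_p,\qquad \bar v_n=\sqrt n\,\Big[\max_{n\leq k\leq2n}\Psi_k\Big]_p .
\]

\begin{lemma}\label{l:rec}
\begin{enumerate}[label=(\alph*)]
\item Let $m$ be a power of two and $n\geq(\Lambda m)^6$. On every window with $t-s=n/m$,
\[
[\Pbar]_p\leq3[\Psi_s]_p+2E,\qquad[\Psi_t]_p\leq\tfrac18[\Psi_s]_p+2E,
\]
where $E=1000\,\nu\kappa m\big((6\kappa m)^{1/q}+p\sigma[b_{t-1}^2]_p\big)/\sqrt n$.
\item If $n\geq\Lambda^6$, then $\bar v_n\leq4v_n+cC_\star$ and $v_{2n}\leq v_n/4+cC_\star$.
\end{enumerate}
\end{lemma}

Part (b) is where the sublinear growth of the stepsizes is used. The noise admitted during an epoch is of order $\bar v_n^{2q}$ with $2q<1$, so it can be absorbed. This already gives the rate. The error may, however, grow exponentially in the first epochs, when the steps are too large for the problem. Part (a) with many short windows removes this transient in polynomial time.

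\begin{lemma}\label{l:burn}
There is a power of two $n_1\geq\Lambda^6$ such that $n_1$ and $v_{n_1}$ are at most $\Pi^{c_q}$, where $c_q$ depends only on $q$.
\end{lemma}

\subsection{Deterministic Stepsizes}
Fix the schedule and $K$. Write $C=C_K\geq1$ and $h=\log(eK)$. In $(\mathrm P_0)$ the fast iterate is a centered Gaussian, and we let $Q_k=1/\EE_0[x_k^2]$. Accuracy on $(\mathrm P_0)$ forces the schedule to make most of its slow progress at times when $Q_k$ is comparable to $k$.

\begin{lemma}\label{l:P0}
We have $\beta_k^2\leq C/(k+1)$ for $k<K$, and $\sum_{k<K}\beta_k\sqrt{k/Q_k}\leq12C^{3/2}h$.
\end{lemma}

Keeping $Q_k$ large requires small fast steps. But in $(\mathrm P_\ell)$ the slow iterate is tied to the fast one, and it can move little while the fast steps are small. The next lemma makes this conflict quantitative. Let $j=\min\{K,\lfloor C(\ell+1)^2\rfloor\}$.

\begin{lemma}\label{l:stall}
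Let $(\bar x_k,\bar y_k)_{k\geq j}$ follow the noiseless iteration for $(\mathrm P_\ell)$ from $\bar x_j=\bar y_j=1$. Then $\bar y_K\geq\exp(-24Ch\ell^{-1/3})$.
\end{lemma}

Finally, the noise ensures that some error is still present at time $j$.

\begin{lemma}\label{l:cov}
For all $k\geq1$, $\EE_\ell[w_kw_k^T]\succeq I/(7\ell^2k)$.
\end{lemma}

\section{Conclusion and Future Directions}\label{sec:conc}
One gain, driven by the displacement of the iterates, gives the optimal order $1/k$ for contractive two-time-scale SA without knowledge of the problem. No deterministic schedule does the same. It remains open how much larger than the best tuned constant the constant of a parameter-free rule must be. In particular, we do not know whether a rule of this kind can have a mean square bound linear in $\sigma^2$. Extending the analysis to Markov chains whose kernel depends on the iterates would bring it closer to actor-critic methods.

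\appendix
\section{Proofs from Section \ref{sec:outline}}\label{app:lemmas}

\subsection{Proof for Lemma \ref{l:geom}}
Taking $x=x^*(y)$ in Assumption \ref{a:f} gives $F(x^*(y),y)=0$. Taking $y=y^*$ in Assumption \ref{a:g} gives $G(w^*)=0$. By the triangle inequality, the same assumptions imply
\begin{equation}\label{resid}
\lambda'r_x(w)\leq\|F(w)\|,\qquad \mu'r_y(w)\leq\|G(x^*(y),y)\|\leq(2/\zeta)r_y(w)\leq Lr_y(w).
\end{equation}
The first inequality at $w=(x^*(y'),y)$ gives
\[\lambda'\|x^*(y')-x^*(y)\|\leq\|F(x^*(y'),y)-F(x^*(y'),y')\|\leq L\|y-y'\|.\]
This proves (a).

It follows that $r_x$ is $L_0$-Lipschitz. Since $r_y$ is $1$-Lipschitz, $\Psi$ is $6\kappa$-Lipschitz. Also
\[\Err\leq2r_x+(1+L_0)r_y\leq\frac{\Psi}{3L_0L_1}+\frac{2\Psi}{3}\leq\Psi.\]
Finally, \eqref{resid} gives $r_x(w)\leq L_0\|R(w)\|/L$ and $\mu'r_y(w)\leq\|G(w)\|+Lr_x(w)\leq L_0\|R(w)\|$. Both terms in the maximum defining $\Psi$ are thus at most $2L_0L_1\|R(w)\|/L$. \qed

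\subsection{Proof for Lemma \ref{l:high}}
Following \cite{Bravo,Chandak}, define the averaged noise by $U_\tau=0$ and $U_{k+1}=(I-\Gamma_k)U_k+\Gamma_k\xi_{k+1}$. Then
\[N_{k+1}-U_{k+1}=(I-\Gamma_k)(N_k-U_k)+\Gamma_kN_k.\]
So each of the two blocks of $N_k-U_k$ is a convex combination of the corresponding blocks of $N_\tau,\dots,N_k$. Hence $\|U_k\|\leq u\coloneqq3\Nbar$. The auxiliary iterates $z_k=w_k-U_k$ satisfy
\[
z_{k+1}=z_k+\Gamma_k(R(z_k)+d_k),\qquad d_k=R(w_k)-R(z_k)+U_k,\qquad\|d_k\|\leq2Lu.
\]
Let $\Phi_k=\max\{r_y(z_k),2L_1r_x(z_k)\}$ and $u'=10L_0L_1u$. By Assumptions \ref{a:g} and \ref{a:lip},
\begin{align}
r_y(z_{k+1})&\leq(1-\mu'\beta_k)r_y(z_k)+\beta_kL\big(r_x(z_k)+2u\big)\nonumber\\
&\leq\Big(1-\frac{\mu'\beta_k}{2}\Big)\Phi_k+\frac{\mu'\beta_k}{2}u'.\label{ry}
\end{align}
By Lemma \ref{l:geom}(a), the slow block of $z_{k+1}-z_k$ has norm at most $\beta_kL(r_y(z_k)+r_x(z_k)+2u)$. Assumption \ref{a:f} and the Lipschitz property of $x^*(\cdot)$ then give
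\[
r_x(z_{k+1})\leq(1-\lambda'\alpha_k)r_x(z_k)+2\alpha_kLu+L_0L\beta_k\big(\tfrac32\Phi_k+2u\big).
\]
Since $\beta_k\leq\alpha_k/(6\kappa)$, we have $2L_1L_0L\beta_k\leq\lambda'\alpha_k/3$. Therefore
\begin{align}
2L_1r_x(z_{k+1})&\leq\Big(1-\frac{\lambda'\alpha_k}{2}\Big)\Phi_k+\lambda'\alpha_k\Big(4L_0L_1+\frac23\Big)u\nonumber\\
&\leq\Big(1-\frac{\lambda'\alpha_k}{2}\Big)\Phi_k+\frac{\lambda'\alpha_k}{2}u'.\label{rx}
\end{align}
Now $\lambda'\alpha_k\geq6\kappa\lambda'\beta_k\geq\mu'\beta_k\geq\mu'b/n$. So \eqref{ry} and \eqref{rx} imply
\[(\Phi_{k+1}-u')_+\leq\Big(1-\frac{\mu'b}{2n}\Big)(\Phi_k-u')_+.\]
Iterate from $z_\tau=w_\tau$ and multiply by $3L_0$. This gives
\[\Psi(z_k)\leq\exp\big(-\mu'b(k-\tau)/(2n)\big)\Psi_\tau+30\kappa u.\]
The lemma follows from $\Psi_k\leq\Psi(z_k)+6\kappa u$. \qed

\subsection{Proof for Lemma \ref{l:path}}
Let $b=6\kappa m$, so that $b\leq n^{1/6}$. By \eqref{steprange}, $\alpha_k\leq(6\kappa)^{-4}\leq\min\{\zeta,1/(6\kappa L)\}$ throughout the epoch. Let $\tau$ be the first $k\in[s,t)$ with $b_k\geq b$, and let $\tau=t$ if there is none.

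If $s\leq k<\tau$, then $b_k<b\leq n^{1/6}$, and so $\sqrt n\Delta_k<b^{1/q}$. Both $w_s$ and $w_k$ are then within $\delta$ of $w_n$. Thus
\begin{equation}\label{still}
\|w_k-w_s\|\leq2\delta\quad\text{and}\quad\Psi_k\leq\Psi_s+12\kappa\delta\qquad\text{for }s\leq k<\tau.
\end{equation}
If $\tau>s$, then $\|w_\tau-w_{\tau-1}\|\leq\alpha_{\tau-1}L\Psi_{\tau-1}+2\Nbar$. Since $6\kappa L\alpha_{\tau-1}\leq1$, this gives $\Psi_\tau\leq2\Psi_{\tau-1}+12\kappa\Nbar$, and hence
\[\Psi_\tau\leq2\Psi_s+24\kappa\delta+12\kappa\Nbar.\]
The last bound is trivial if $\tau=s$. The gain is non-decreasing in the epoch, so Lemma \ref{l:high} applies from time $\tau$ and yields
\begin{equation}\label{after}
\Psi_k\leq2\exp\Big(-\frac{\mu'b(k-\tau)}{2n}\Big)\Psi_s+120\kappa(\delta+\Nbar)\qquad\text{for }\tau\leq k\leq t.
\end{equation}
Together, \eqref{still} and \eqref{after} prove the bound on $\Pbar$.

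For the bound on $\Psi_t$, let $s'=s+n/(2m)$ be the midpoint of the window. It is an integer.

\textbf{Case $\tau\leq s'$.}\quad Here $\mu'b(t-\tau)/(2n)\geq\frac32\mu'\kappa=\frac32LL_0^2\geq12$. The claim follows from \eqref{after}, as $2e^{-12}<1/16$.

\textbf{Case $\tau>s'$.}\quad Summing the fast iteration gives
\[
\Big(\sum_{i=s}^{s'-1}\alpha_i\Big)F(w_s)=x_{s'}-x_s-N^x_{s'}-\sum_{i=s}^{s'-1}\alpha_i\big(F(w_i)-F(w_s)\big),
\]
where $N^x$ is the fast block of $N$. By \eqref{steprange}, the sum of the stepsizes is at least $1/(2m)$. Using \eqref{still}, we get
\[\|F(w_s)\|\leq2m\big(\|x_{s'}-x_s\|+\|N^x_{s'}\|\big)+2L\delta.\]
The same argument applies to $G$, with $\beta_i$ and the slow blocks. Adding the two bounds and using $L\geq2$,
\[\|R(w_s)\|\leq2m(2\delta+\Nbar)+4L\delta\leq6Lm(\delta+\Nbar).\]
Lemma \ref{l:geom}(b) gives $\Psi_s\leq36\kappa m(\delta+\Nbar)$. By \eqref{after}, $\Psi_t\leq192\kappa m(\delta+\Nbar)$. \qed

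\subsection{Proof for Lemma \ref{l:noise}}
Let $\Theta=[\alpha_{t-1}(\sigma+\rho\Pbar)]_p$, which is finite by Lemma \ref{l:crude}. The stepsizes are non-decreasing in the epoch, so $[\alpha_iS(w_i)]_p\leq\Theta$ for $s\leq i<t$. With $V_i=V(w_i,Z_i)$, write
\[
\xi_{i+1}=\widetilde M_{i+1}+(V_i-V_{i+1})+W_{i+1},
\]
where
\[
\widetilde M_{i+1}=M_{i+1}+V(w_i,Z_{i+1})-PV(w_i,Z_i),\qquad W_{i+1}=V_{i+1}-V(w_i,Z_{i+1}).
\]
We bound the contribution of each of the three terms to $[\max_k|N_k|]_p$.

\textbf{Martingale term.}\quad The matrix $\Gamma_i$ is $\FF_i$-measurable, and $\EE[|\widetilde M_{i+1}|^p\mid\FF_i]\leq(3S(w_i))^p$. So the vectors $\Gamma_i\widetilde M_{i+1}$ are martingale differences with $L^p$ norm at most $3\Theta$. By Lemma \ref{l:burk}, they contribute at most $3p\sqrt n\,\Theta$.

\textbf{Telescoping term.}\quad For $s<k\leq t$, summation by parts gives
\[
\sum_{i=s}^{k-1}\Gamma_i(V_i-V_{i+1})=\Gamma_sV_s-\Gamma_{k-1}V_k+\sum_{i=s+1}^{k-1}(\Gamma_i-\Gamma_{i-1})V_i .
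\]
Since $b_i\geq b_{i-1}\geq1$, the operator norm of $\Gamma_i-\Gamma_{i-1}$ is $\alpha_i-\alpha_{i-1}$. The right side thus has Euclidean norm at most $2\alpha_{t-1}(\sigma+\rho\Pbar)$, and the contribution is at most $2\Theta$.

\textbf{Remainder.}\quad We have
\[|\Gamma_iW_{i+1}|\leq\alpha_i\rho\|w_{i+1}-w_i\|\leq\rho\alpha_i^2\big(LS(w_i)+\nu|\xi_{i+1}|\big),\]
and $\EE[|\xi_{i+1}|^p\mid\FF_i]\leq(3S(w_i))^p$. Each term therefore has $L^p$ norm at most $\rho(L+3\nu)n^{-2/3}\Theta\leq n^{-1/2}\Theta$. There are at most $n$ terms, so the contribution is at most $\sqrt n\,\Theta$.

In total, $[\Nbar]_p\leq\nu(3p+3)\sqrt n\,\Theta\leq5\nu p\sqrt n\,\Theta$. It remains to note that $\Theta\leq\sigma[b_{t-1}^2]_p/n+\rho n^{-2/3}[\Pbar]_p$. \qed

\subsection{Proof for Lemma \ref{l:rec}}
(a) The condition $n^{1/6}\geq\Lambda m$ implies the hypotheses of Lemmas \ref{l:path} and \ref{l:noise}. By the latter,
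\[
200\kappa m\big(\delta+[\Nbar]_p\big)\leq E+1000\nu\kappa mp\rho\,n^{-1/6}[\Pbar]_p\leq E+\tfrac1{100}[\Pbar]_p .
\]
Take $L^p$ norms in Lemma \ref{l:path}. Since $[\Pbar]_p$ is finite, the first inequality there gives $[\Pbar]_p\leq3[\Psi_s]_p+2E$. The second then gives $[\Psi_t]_p\leq(\frac1{16}+\frac3{100})[\Psi_s]_p+2E$, which proves (a).

(b) Apply (a) with $m=1$ to the window $[n,2n]$. We have $\Delta_{2n-1}\leq2\Pbar$, so $b_{2n-1}^2\leq1+2(\sqrt n\,\Pbar)^{2q}$. By Jensen's inequality,
\[[b_{2n-1}^2]_p\leq1+2\bar v_n^{2q}.\]
For $A,v\geq0$ we have $Av^{2q}\leq v/100+(100A)^{1/(1-2q)}$, as one sees by comparing $v^{1-2q}$ with $100A$. Use this with $A=4000\nu\kappa p\sigma$. Since $1\leq1/(1-2q)\leq3$, we obtain
\[2\sqrt n\,E\leq\bar v_n/100+cC_\star.\]
The first inequality in (a) now gives $\bar v_n\leq4v_n+cC_\star$. The second gives
\[v_{2n}\leq\sqrt2\,\big(\tfrac18+\tfrac4{100}\big)v_n+cC_\star\leq v_n/4+cC_\star.\tag*{\qed}\]

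\subsection{Proof for Lemma \ref{l:burn}}
Call a quantity \emph{polynomial} if it is bounded by a power of $\Pi$ whose exponent depends only on $q$. As $\Pi\geq16$, absolute constants are polynomial, and so are $\Lambda$ and $C_\star$.

Let $n_0$ be the least power of two with $n_0\geq\Lambda^6$. Lemma \ref{l:crude} and the bound $\Psi(w)\leq6\kappa\|w-w^*\|$ give $[\Psi_{n_0}]_p\leq\Lambda^{n_0}e^{\Pi}$. By Lemma \ref{l:rec}(b), $v_n\leq v_{n_0}+cC_\star$ for every power of two $n\geq n_0$. For all such $n$,
\[[\Psi_n]_p\leq Y\coloneqq\Lambda^{n_0}e^\Pi+cC_\star,\]
and $\log Y$ is polynomial.

Let $m$ be the least power of two with $8^m\geq Y$, and let $n$ be the least power of two with $n\geq(\Lambda m)^6$. Both are polynomial. Split $[n,2n]$ into $m$ windows of equal length. Apply Lemma \ref{l:rec}(a) to them in turn, using $b_k^2\leq n^{1/3}$. The result is
\[
[\Psi_{2n}]_p\leq8^{-m}Y+3000\nu\kappa m\big((6\kappa m)^{1/q}+p\sigma\big),
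\]
which is polynomial. Take $n_1=2n$. \qed

\subsection{Proof for Lemma \ref{l:P0}}
In $(\mathrm P_0)$, the iterate $y_k$ is a sum of two independent variables. One is a function of the fast iterates. The other is a centered Gaussian formed from $y_1$ and the slow noise, and we denote its variance by $1/Q'_k$. Lemma \ref{l:prec} applies to $(Q_k)$ with steps $\alpha_k$, and to $(Q_k')$ with steps $\beta_k$. With $\eta_k=\EE_0[y_k]\geq0$,
\[1/Q_k'+\eta_k^2\leq\EE_0[y_k^2]\leq C/k\qquad\text{for }k\leq K.\]
The first claim follows from $\beta_k^2\leq1/Q'_{k+1}$. Next, Lemma \ref{l:prec} and the bounds $1\leq\sum_{k\leq K}1/k\leq h$ give
\[
\sum_{k<K}\beta_k\leq C\sum_{k<K}\frac{\beta_kQ'_k}{k}\leq C\sum_{k<K}\frac{2(Q'_k-Q'_{k+1})+6}{k}\leq8Ch.
\]
The means satisfy $\eta_{k+1}=(1-\beta_k)\eta_k+\beta_k\sqrt{2/(\pi Q_k)}$. Multiply by $\sqrt k$ and sum:
\begin{align*}
\sqrt{2/\pi}\sum_{k<K}\beta_k\sqrt{k/Q_k}&=\sum_{k<K}\sqrt k\,(\eta_{k+1}-\eta_k)+\sum_{k<K}\beta_k\sqrt k\,\eta_k\\
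&\leq\sqrt K\,\eta_K+8C^{3/2}h\leq9C^{3/2}h.
\end{align*}
The first inequality uses summation by parts and $0\leq\eta_k\leq\sqrt{C/k}$. Since $9\sqrt{\pi/2}<12$, the second claim follows. \qed

\subsection{Proof for Lemma \ref{l:stall}}
We may assume $j<K$. By Lemma \ref{l:P0}, $\beta_k\leq1/(\ell+1)\leq1/2$ for $j\leq k<K$. Put $\theta_k=1-\ell(\bar x_k-\bar y_k)/\bar y_k$, so that $\theta_j=1$. In these variables the iteration becomes
\[
\bar y_{k+1}=(1-\beta_k\theta_k)\bar y_k,\qquad
1-\theta_{k+1}=\frac{(1-\alpha_k)(1-\theta_k)+\ell\beta_k\theta_k}{1-\beta_k\theta_k}.
\]
If $\theta_k\in[0,1]$, the numerator lies in $[0,1-\beta_k\theta_k]$, because $\ell\beta_k\leq1-\beta_k$. By induction, $\bar y_k>0$ and $\theta_k\in[0,1]$ for $j\leq k\leq K$. The denominator is at most one, so
\[\ell\beta_k\theta_k\leq\theta_k-\theta_{k+1}+\alpha_k.\]
Multiply this by $Q_k$, and let $T_k=(2+\theta_k)Q_k\in[0,3k]$. By Lemma \ref{l:prec}(a), we have $Q_k\theta_{k+1}\geq Q_{k+1}\theta_{k+1}-1$ and $\alpha_kQ_k\leq2(Q_k-Q_{k+1})+6$. Hence $\ell\beta_k\theta_kQ_k\leq T_k-T_{k+1}+7$, and Lemma \ref{l:prec}(b) gives
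\[\sum_{k=j}^{K-1}\beta_k\theta_k\frac{Q_k}{k}\leq\frac{3+7h}{\ell}\leq\frac{10h}{\ell}.\]
By H\"older's inequality and Lemma \ref{l:P0},
\[
\sum_{k=j}^{K-1}\beta_k\theta_k\leq\Big(\sum_{k=j}^{K-1}\beta_k\theta_k\frac{Q_k}{k}\Big)^{1/3}\Big(\sum_{k=j}^{K-1}\beta_k\sqrt{\frac{k}{Q_k}}\Big)^{2/3}\leq12Ch\ell^{-1/3}.
\]
To finish, apply $1-u\geq e^{-2u}$, valid for $u\in[0,1/2]$, to each factor of $\bar y_K=\prod_{k=j}^{K-1}(1-\beta_k\theta_k)$. \qed

\subsection{Proof for Lemma \ref{l:cov}}
In $(\mathrm P_\ell)$ we have $w_{k+1}=A_kw_k+\Gamma_k\xi_{k+1}$, where $A_k=I+\Gamma_kJ$ and $J=\bigl[\begin{smallmatrix}-1&1\\ \ell&-\ell-1\end{smallmatrix}\bigr]$. The Frobenius norm of $J$ is at most $\sqrt7\,\ell$. The matrices $\Sigma_k=\EE_\ell[w_kw_k^T]$ satisfy $\Sigma_1=I$ and $\Sigma_{k+1}=A_k\Sigma_kA_k^T+\Gamma_k^2$.

The claim holds for $k=1$. Suppose that it holds for $k$. Every $v\in\RR^2$ equals $A_k^Tv-J^T\Gamma_kv$, so by the Cauchy--Schwarz inequality,
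\[
|v|^2\leq(k+1)\Big(\frac{|A_k^Tv|^2}{k}+7\ell^2|\Gamma_kv|^2\Big)\leq7\ell^2(k+1)\,v^T\Sigma_{k+1}v.\tag*{\qed}
\]

\section{Proofs for Theorem \ref{thm:upper} and Theorem \ref{thm:lower}}\label{app:thms}
\subsection{Proof for Theorem \ref{thm:upper}}
Take $n_1$ from Lemma \ref{l:burn}. By Lemma \ref{l:rec}(b), every power of two $n\geq n_1$ satisfies
\[v_n\leq(n_1/n)^2v_{n_1}+cC_\star.\]
Let $k_0$ be the least power of two with $k_0\geq n_1(1+v_{n_1})$. After enlarging $c_q$, we have $k_0\leq\Pi^{c_q}$. Since $C_\star\geq1$, every power of two $n\geq k_0$ has $v_n\leq cC_\star$, and hence $\bar v_n\leq cC_\star$.

Let $k\geq k_0$ lie in epoch $n$, so that $n\geq k_0$ and $n>k/2$. Using $\Err\leq\Psi$ and summing over the epochs from $n$ onwards,
\[
\Big[\sup_{i\geq k}\Err(w_i)\Big]_p\leq\sum_{r\geq0}\frac{\bar v_{2^rn}}{\sqrt{2^rn}}\leq\frac{cC_\star}{\sqrt k}.
\]
The finitely many iterates before $k_0$ have finite $p$-th moments by Lemma \ref{l:crude}. As $p\geq2$, the mean square bound for all $k\geq1$ follows. \qed

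\subsection{Proof for Theorem \ref{thm:lower}}
Let $v^T$ be the second row of $A_{K-1}\cdots A_j$, with $A_k$ as in the proof of Lemma \ref{l:cov} and with the empty product equal to $I$. Then $y_K$ is the sum of $v^Tw_j$ and an independent centered variable. Also $\bar y_K=v_1+v_2$, so $|v|^2\geq\bar y_K^2/2$. By Lemma \ref{l:cov} and $j\leq4C_K\ell^2$,
\[\EE_\ell[y_K^2]\geq\frac{|v|^2}{7\ell^2j}\geq\frac{\bar y_K^2}{56C_K\ell^4}.\]
Lemma \ref{l:stall} now gives \eqref{lower}.

For (a), $C_\infty=\sup_KC_K$ is finite, and we choose $\ell\geq1$ with $48C_\infty\ell^{-1/3}\leq\varepsilon$.

For (b), suppose that $(3\gamma+14)(1-a)<1$. We have $C_K\leq DK^{1-a}$. Choose $\ell=(DK^{1-a}\log(eK))^3$. Since $3\gamma(1-a)<1$, we have $K\geq D\ell^\gamma$ for all large $K$. For such $K$, \eqref{lower} and the assumed upper bound give
\[\frac{e^{-48}}{56DK^{1-a}\ell^4}\leq D\ell^\gamma K^{-a}.\]
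Comparing powers of $K$ yields $a\leq(3\gamma+13)(1-a)$. This says that $(3\gamma+14)(1-a)\geq1$, a contradiction. \qed

\section{Auxiliary Lemmas}
\begin{lemma}\label{l:burk}
Let $p\geq2$, and let $X_1,\dots,X_n$ be martingale differences in a Euclidean space. Then
\[\Big[\max_{k\leq n}\Big|\sum_{i\leq k}X_i\Big|\Big]_p\leq p\Big(\sum_{i\leq n}\big[|X_i|\big]_p^2\Big)^{1/2}.\]
\end{lemma}
\begin{proof}
Burkholder's inequality for Hilbert space valued martingales \cite{Burkholder} states that $[|\sum_iX_i|]_p\leq(p-1)[(\sum_i|X_i|^2)^{1/2}]_p$. Combine it with Doob's maximal inequality, whose constant is $p/(p-1)$, and the triangle inequality in $L^{p/2}$.
\end{proof}

\begin{lemma}\label{l:crude}
Under Assumptions \ref{a:f}--\ref{a:step}, the numbers $a_k=\sigma+[\|w_k-w^*\|]_p$ satisfy $a_{k+1}\leq(1+L+3\nu\rho)a_k$. In particular, they are finite.
\end{lemma}
\begin{proof}
The stepsizes are at most one, so $\|w_{k+1}-w^*\|\leq(1+L)\|w_k-w^*\|+\nu|\xi_{k+1}|$. By Assumption \ref{a:noise}, $[|\xi_{k+1}|]_p\leq3[S(w_k)]_p\leq3\rho a_k$.
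\end{proof}

\begin{lemma}\label{l:prec}
\begin{enumerate}[label=(\alph*)]
\item Let $a_k\in[0,1]$, $Q_1=1$ and $1/Q_{k+1}=(1-a_k)^2/Q_k+a_k^2$. Then $Q_{k+1}\leq Q_k+1$, so that $Q_k\leq k$, and
\[a_kQ_k\leq2(Q_k-Q_{k+1})+6.\]
\item If $T_k\geq0$ and $1\leq j\leq K$, then $\sum_{k=j}^{K-1}(T_k-T_{k+1})/k\leq T_j/j$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) By the Cauchy--Schwarz inequality, $1=((1-a_k)+a_k)^2\leq(Q_k+1)/Q_{k+1}$. This proves the first claim. It also proves the second when $a_kQ_k\leq4$. If $a_kQ_k>4$, then $Q_k/Q_{k+1}\geq1-2a_k+a_k^2Q_k\geq1+2a_k$. Hence $Q_k-Q_{k+1}\geq2a_kQ_k/3$, and the second claim holds again.

(b) Each term is at most $T_k/k-T_{k+1}/(k+1)$.
\end{proof}

\end{document}
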